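# Approximation of 0-1 Quadratic Set Covering with a Forbidden Conflict Pattern

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 0-1 Quadratic Set Covering, one covers $n$ elements and pays one unit for each chosen set and for each chosen pair of sets adjacent in a given conflict graph. Escoffier and Hammer placed its approximability between $\log^2 n$ and $n$. We ask how it depends on a graph $H$ that the conflict graph avoids. When a connected $H$ is forbidden as a subgraph, the best ratio is $1+\mathrm{ex}(n,H)/n$ up to a factor $n^\varepsilon$, unless $NP\subseteq P/poly$. When $H$ has at least three vertices and is forbidden as an induced subgraph, there are three regimes, assuming $P\ne NP$. The best ratio is $\Theta(\log^2 n)$ if $H$ consists of isolated vertices and at most one star. It is $n^{1-o(1)}$ if $H$ is not a disjoint union of bicliques and isolated vertices. For all other $H$ we reach $n^{1-1/s+\varepsilon}$, where $s\ge2$ depends on the largest balanced biclique of $H$; the algorithm is quasi-polynomial if several components of $H$ have edges, and polynomial otherwise. We prove matching hardness for $s\le 3$, and for larger $s$ when $H$ contains $K_{s,t}$ with $t>(s-1)!$.

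## 1 Introduction

Quadratic Set Covering asks for a cover of $n$ elements, chosen among $m$ given sets, which minimizes $\sum_i w_ix_i+\sum_{i<j}w_{ij}x_ix_j$. Escoffier and Hammer [7] showed that the general problem is essentially inapproximable, while the convex case has ratio $O(\log^2 n)$. They ended with the 0-1 version, where $w_i=1$ and $w_{ij}\in\{0,1\}$. For it they gave an $O(n)$-approximation and an $\Omega(\log^2 n)$ lower bound, and asked about the gap.

In this version the quadratic part is a graph on the sets, which we call the conflict graph. In applications it records overlaps or interference between geometric objects, so it is far from arbitrary. This suggests our question: *which conflict graphs make the problem approximable, and within what ratio?* The answer comes from extremal graph theory.

The later work that we know on covering with conflicts concerns exact and heuristic methods (see [14]), and we know of no improvement to the bounds of [7]. The closest results are about Maximum Independent Set. In $N$-vertex graphs with no induced $K_{s,s}$, local search approximates it within $O(N^{1-1/s})$ [5, 6]. Bonnet et al. [5] conjectured that forbidding any induced subgraph allows a ratio $N^{1-\gamma}$ with $\gamma>0$. For our problem, the analogous statement turns out to depend on the forbidden graph.

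Section 2 fixes the notation and lists the results that we use.

Section 3 gives a reduction which turns dense bipartite graphs into hard instances. It shows that the exponent of the $O(n)$ ratio of [7] is optimal. It also ties the approximability under a forbidden subgraph to the Turán number of that subgraph.

Section 4 contains the main result, the classification for a forbidden induced subgraph. Here the conflict graph may be dense and the objective far from convex. We use a linear program which also describes the degrees inside an optimal cover, and we control the cost of its solution by a spectral bound. This bound is a weighted and algorithmic relative of those of Loh, Tait, Timmons and Zhou [13] and of Nikiforov, Tait and Timmons [16], which require a bounded clique number.

Section 5 derives a dichotomy for all hereditary classes and the thresholds for overlapping boxes, and states what remains open.

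## 2 Preliminaries

### 2.1 The problem and its conflict graph

**Definition 1** *An instance of 0-1 QSC consists of a set $\mathcal C$ of $n\ge2$ elements, a family $(S_v)_{v\in V}$ of $m$ subsets, not necessarily distinct, with union $\mathcal C$, and a graph $G=(V,E)$. A cover is a set $X\subseteq V$ with $\bigcup_{v\in X}S_v=\mathcal C$. Its value, to be minimized, is $val(X)=|X|+e(X)$, where $e(X)$ counts the edges of $G[X]$.*

An inclusion-minimal cover has at most $n$ sets, hence value at most $n^2$. Optimal covers are inclusion-minimal.

We write $N(v)$ and $N[v]$ for open and closed neighborhoods, $\alpha(K)$ for the independence number of $G[K]$, and $u(K)=\sum_{v\in K}u_v$. A graph is *$H$-free* if it has no induced copy of $H$. A *biclique union* is a graph whose components are complete bipartite graphs or single vertices. The *density* of a graph is its number of edges divided by its number of vertices. The Turán number $\mathrm{ex}(n,H)$ is the largest number of edges of an $n$-vertex graph with no subgraph $H$.

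Algorithms are deterministic, and polynomial unless stated otherwise. Hidden constants may depend on the forbidden graph and on $\varepsilon$.

### 2.2 Known results

- The greedy algorithm approximates Set Covering within $1+\ln n$ [11]. For some $c>0$, ratio $c\ln n$ is NP-hard [17].
- (Caro–Wei, see [3].) Every graph satisfies $\sum_v 1/(1+\deg v)\le\alpha$.
- There is a constant $D$ such that, for every square $q$, one can build in time polynomial in $q$ a $D$-regular multigraph on $\{1,\dots,q\}$ in which any two sets of at least $q/32$ vertices are joined by an edge. A fixed power of the Margulis expander works, by the mixing lemma [10].
- $\mathrm{ex}(n,K_{s,t})=O(n^{2-1/s})$ for $s\le t$ [12]. For $s\ge3$, $t>(s-1)!$ and every prime $p$, the norm graph of [2] has $\Theta(p^s)$ vertices, density $\Omega(p^{s-1})$ and no subgraph $K_{s,t}$. It can be built in time polynomial in $p$.

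## 3 Approximation when a subgraph is forbidden

We reduce from 3-Sat. After padding, a formula of *size* $\nu$ has $\nu$ variables and $\nu$ clauses, each with three literals, repetitions allowed. Each literal will be represented by a large block of sets. The first step forces a cover to take most of a block, using few elements.

**Proposition 2** *Take a formula of size $\nu$. For each literal $\ell$, let $B_\ell$ be a block of at most $b$ vertices with a rational probability distribution $\mu_\ell$, the blocks being disjoint. One can build in polynomial time a set system indexed by these vertices, with $\nu b\le n=O(\nu b)$ elements, each in at most three sets, such that:*

- *the blocks of the true literals of a satisfying assignment form a cover;*
- *if the formula is unsatisfiable, then for every cover $X$ some variable $\xi$ has both $\mu_\xi(X)>3/4$ and $\mu_{\bar\xi}(X)>3/4$.*

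Choose a square $q$ with $2b\le q\le4b$, and take the multigraph of section 2.2. Since $\sum_{v\in B_\ell}\lceil b\mu_\ell(v)\rceil\le 2b$, there is a map $\pi_\ell:\{1,\dots,q\}\to B_\ell$ under which each $v$ has at least $b\mu_\ell(v)$ preimages. For every clause $(\ell_1,\ell_2,\ell_3)$ and every walk $(i_1,i_2,i_3)$ of the multigraph, create an element lying exactly in the sets indexed by $\pi_{\ell_1}(i_1)$, $\pi_{\ell_2}(i_2)$ and $\pi_{\ell_3}(i_3)$. Then $n=\nu qD^2$, and the first property is clear.

Let $X$ be a cover, and call $\ell$ *heavy* if $\mu_\ell(X)>3/4$. If $\ell$ is not heavy, the set $I_\ell=\{i:\pi_\ell(i)\notin X\}$ has size at least $b/4\ge q/16$.

Suppose that a clause has no heavy literal. Fewer than $q/32$ vertices have no neighbor in $I_{\ell_1}$, and the same holds for $I_{\ell_3}$. So some $i_2\in I_{\ell_2}$ has neighbors $i_1\in I_{\ell_1}$ and $i_3\in I_{\ell_3}$. The element of this walk is uncovered, a contradiction.

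Every clause therefore has a heavy literal. If no variable has two heavy literals, making the heavy literals true satisfies the formula. □

**Proposition 3** *Let $B$ be a bipartite graph with at most $b$ vertices and density $\delta>0$. From $B$ and a formula of size $\nu$, one can build in time polynomial in $\nu$ and $b$ an instance with $\nu b\le n=O(\nu b)$, whose conflict graph consists of $\nu$ disjoint copies of $B$, such that any $\delta/(2\nu)$-approximate solution decides the formula.*

Let $B$ have $e$ edges. The two sides of the $i$th copy are the blocks of the two literals of the $i$th variable, and $\mu(v)=\deg(v)/e$. Apply Proposition 2.

A satisfying assignment gives an independent cover, so $opt\le\nu|V(B)|$. If there is none, every cover misses, in some copy, vertices of total degree less than $e/4$ on each side. It then contains more than $e/2=\delta|V(B)|/2$ edges. □

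We will always take $b$ polynomial in $\nu$ with $b\ge\nu^{3/\varepsilon}$, so that $n^\varepsilon\ge\nu^3$. If $\delta=\Omega(b^\gamma)$ with $0<\gamma\le1$, then for large $\nu$:

$$\frac{\delta}{2\nu}=\Omega\left(\frac{n^\gamma}{\nu^2}\right)\quad\text{and hence}\quad\frac{\delta}{2\nu}>n^{\gamma-\varepsilon}.\tag{1}$$

Taking for $B$ a balanced complete bipartite graph settles the exponent left open in [7].

**Corollary 4** *For every $\varepsilon>0$, 0-1 QSC is not $n^{1-\varepsilon}$-approximable unless $P=NP$, even if the conflict graph is a biclique union and each element lies in at most three sets.*

The reduction accepts any bipartite graph, so it can use extremal graphs whose density is not known.

**Proposition 5** *Let $\mathcal G$ be a class closed under subgraphs and disjoint unions, and let $\delta(n)$ be the largest density of a graph of $\mathcal G$ with at most $n$ vertices. With conflict graphs in $\mathcal G$, 0-1 QSC is $(1+\delta(n))(1+\ln n)$-approximable. For every $\varepsilon>0$, no algorithm has ratio $n^{-\varepsilon}\delta(n)$ for all large $n$, unless $NP\subseteq P/poly$.*

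The greedy cover $X$ has at most $n$ sets, so $val(X)\le(1+\delta(n))|X|$. Also $|X|\le(1+\ln n)\,opt$, which gives the upper bound.

For the lower bound we may assume that $\mathcal G$ contains an edge. Put $b=\nu^{\lceil3/\varepsilon\rceil}$. A graph attaining $\delta(b)$ has a spanning bipartite subgraph $B$ of density at least $\delta(b)/2$. As $B$ depends only on $\nu$, it can be given as advice. Proposition 3 yields a conflict graph in $\mathcal G$ and a gap of at least $\delta(b)/(4\nu)$.

Now take a graph attaining $\delta(n)$ and, if it has more than $b$ vertices, keep $b$ of them at random. This shows that $\delta(b)\ge\delta(n)\,b/(2n)$. The gap is thus $\Omega(\delta(n)/\nu^2)$, which exceeds $n^{-\varepsilon}\delta(n)$ for large $\nu$. □

For a connected graph $H$, the graphs with no subgraph $H$ form such a class. Taking disjoint copies shows that $\mathrm{ex}(n,H)/n\le\delta(n)\le2\,\mathrm{ex}(n,H)/n$. For instance, $\mathrm{ex}(n,C_6)=\Theta(n^{4/3})$ (see [8]), so forbidding the subgraph $C_6$ gives the exponent $1/3$.

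## 4 Approximation when an induced subgraph is forbidden

Counting edges no longer suffices, since an $H$-free graph may contain large cliques. The classification is as follows.

**Proposition 6** *Let $H$ have at least three vertices, let $\varepsilon>0$, and consider 0-1 QSC with $H$-free conflict graphs. All lower bounds assume $P\ne NP$.*

1. *If $H$ consists of isolated vertices and at most one star, the problem is $O(\log^2n)$-approximable, but not $c\log^2n$-approximable for some $c>0$.*
2. *If $H$ is any other biclique union, let $s$ be the largest integer such that $H$ contains $K_{s,s}$, replaced by 2 if it equals 1.*
   - *Ratio $O(n^{1-1/s+\varepsilon})$ is achievable in quasi-polynomial time.*
   - *If only one component of $H$ has edges, ratio $O(n^{1-1/s}\log^2n)$ is achievable in polynomial time.*
   - *The problem is not $n^{1/2-\varepsilon}$-approximable.*
   - *It is not $n^{1-1/s-\varepsilon}$-approximable if $s\le3$, or if $H$ contains $K_{s,t}$ with $t>(s-1)!$.*
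3. *If $H$ is not a biclique union, the problem is not $n^{1-\varepsilon}$-approximable.*

The reductions are polynomial, so the lower bounds also apply to quasi-polynomial algorithms unless $NP\subseteq QP$.

### 4.1 Lower bounds

The exponent $1/2$ has a different source from the exponents of section 3. A clique on $a$ vertices and an independent set on $a^2$ vertices each cost about $a^2$, whereas their join costs about $a^3$.

**Proposition 7** *Unless $P=NP$, 0-1 QSC is not $n^{1/2-\varepsilon}$-approximable with split conflict graphs, nor with interval conflict graphs.*

For each variable $\xi$, let $B_\xi$ be a clique on $a$ vertices and $B_{\bar\xi}$ an independent set on $a^2$ vertices, and join them completely. With no other edges, this is an interval graph. If we also make the union of all the $B_\xi$ a clique, it is a split graph.

Apply Proposition 2 with uniform distributions and $b=a^2$. In both graphs, a satisfying assignment gives a cover of value at most $\nu a^2+(\nu a)^2/2\le2\nu^2a^2$. If there is none, every cover contains more than $9a^3/16$ edges. The gap is at least $a/(4\nu^2)=\Omega(\sqrt n/\nu^{5/2})$, and $a=\nu^{\lceil 3/\varepsilon\rceil}$ suffices. □

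We can now prove the lower bounds of Proposition 6.

In case 1, complete graphs are $H$-free. A cover of size $k$ then has value $k(k+1)/2$, so the bound follows from [17], as observed in [7].

In case 2, $H$ has an induced $C_4$ or $2K_2$. Split graphs contain neither, so Proposition 7 applies; this also settles $s=2$. Suppose now that $s\ge3$ and that $H$ contains $K_{s,t}$ with $t>(s-1)!$, which is automatic for $s=3$. Let $B$ be a bipartite subgraph of a norm graph with at least half of its edges. Disjoint copies of $B$ contain no $K_{s,t}$, so they are $H$-free. Proposition 3 and (1) apply with $\gamma=1-1/s$.

In case 3, every biclique union is $H$-free, and Corollary 4 applies.

### 4.2 Positive results

The algorithm of [7] needs convexity, which for 0-1 QSC means that the least eigenvalue of $G$ is at least $-2$. This already fails for claw-free graphs: the complement of two disjoint copies of $K_{a,a}$ has the eigenvalue $-a-1$.

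We use a different relaxation. Along with a fractional cover $x$, it carries a vector $u$ which stands for the Caro–Wei weights of an optimal cover. These weights put little mass on sets of small independence number. We only need to enforce this property until it gives a spectral bound.

**Definition 8** *Let $R\subseteq V$ and let $\beta$ be a fixed integer. A $(\beta,\Lambda)$-test for $R$ is a polynomial algorithm which receives a rational vector $u\ge0$ on $R$ with $u(R)\le n$. It either returns a set $K\subseteq R$ with $\alpha(K)\le\beta<u(K)$, or accepts. It may accept only if*

$$\sum_{vw\in E(G[R])}x_vx_w\le\Lambda\sum_{v\in R}\frac{x_v^2}{u_v}\tag{2}$$

*for every $x\ge0$ whose support is contained in that of $u$, where $0/0=0$.*

In the rest of this section, $X^*$ is an optimal cover, $k=|X^*|$ and $T=val(X^*)$. We write $\deg^*v$ for the degree of $v\in X^*$ in $G[X^*]$. Thus $k\le\min(n,T)$ and

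$$\sum_{v\in X^*}(1+\deg^*v)\le2T.\tag{3}$$

**Proposition 9** *Given a set $R$ and a $(\beta,\Lambda)$-test for it, one can compute a cover of value*

$$O\Big(\log^2n\cdot\big((1+\Lambda)T+k\,|X^*\setminus R|\big)\Big).$$

We try all values of $k\le n$, $T\le n^2$ and $z\le n$, and keep the best cover found. Consider the run with the true $k$ and $T$ and with $z=|X^*\setminus R|$.

Introduce variables $y_{v,d}\ge0$ for $v\in V$ and $1\le d\le n$. Put $x_v=\sum_dy_{v,d}$ and $u_v=\sum_dy_{v,d}/d$, and consider the system:

$$(LP)\ \left\{\begin{array}{ll}
\sum_{v:\,c\in S_v}x_v\ge1 & \text{for all } c\in\mathcal C,\\[2pt]
x(V)\le k,\quad x(V\setminus R)\le z, &\\[2pt]
\sum_{v,d}d\,y_{v,d}\le2T, &\\[2pt]
u(K)\le\beta & \text{for all } K\subseteq R \text{ with } \alpha(K)\le\beta.
\end{array}\right.$$

This system is feasible. Indeed, set $y_{v,d}=1$ when $v\in X^*$ and $d=1+\deg^*v$, and $y_{v,d}=0$ otherwise. The third line is (3). The last line follows from the Caro–Wei inequality in $G[X^*\cap K]$, whose degrees are at most the $\deg^*v$.

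Run the ellipsoid method [9] on $(LP)$. At each point, check nonnegativity and the first three lines, which imply $u(R)\le n$. Then call the test, and stop if it accepts. Every inequality returned is valid for $(LP)$ and has polynomial size. If the test never accepted, the method would declare $(LP)$ empty. So after polynomially many steps we obtain a point which satisfies the first three lines and (2).

By Cauchy–Schwarz, $x_v^2\le u_v\sum_dd\,y_{v,d}$, hence $\sum_vx_v^2/u_v\le2T$. The edges with an end outside $R$ contribute at most $x(V\setminus R)\,x(V)$, so

$$Q:=\sum_{vw\in E}x_vx_w\le2\Lambda T+kz.$$

It remains to round $x$, which we do essentially as in [7]. Put $L=\lceil3\ln n\rceil$, and take each $v$ in $X$ independently with probability $\min(1,Lx_v)$. An element stays uncovered with probability at most $e^{-L}\le n^{-3}$. Therefore

$$\mathbb E\big[val(X)+n^2\cdot\#\{\text{uncovered elements}\}\big]\le Lk+L^2Q+1.$$

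The method of conditional expectations finds a set $X$ meeting this bound. If $X$ is a cover, we return it. Otherwise the bound is at least $n^2$, and any inclusion-minimal cover meets it. □

The next proposition is the main step.

**Proposition 10** *Let $1\le s\le t$ be fixed. If $G[R]$ is $K_{s,t}$-free, then $R$ has a $(t-1,\,O(n^{1-1/s}))$-test.*

We discard the vertices with $u_v=0$, and take all neighborhoods in the remaining part of $G[R]$. For an independent set $I$ of size $s$, let $\Gamma(I)$ be its common neighborhood. Since there is no induced $K_{s,t}$, we have $\alpha(\Gamma(I))\le t-1$. The test first checks that

$$u(\Gamma(I))\le t-1\quad\text{for every independent set } I \text{ of size } s,\tag{4}$$

and returns $\Gamma(I)$ if this fails.

For $s=1$ the test then accepts. Indeed, summing $2x_vx_w\le x_v^2u_w/u_v+x_w^2u_v/u_w$ over the edges gives (2) with $\Lambda=(t-1)/2$. Assume from now on that $s\ge2$.

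*The second check.* Put $\eta=1/(4s)$. For a vertex set $Y$, define

$$core(Y)=\{v\in Y:\ u(Y\setminus N[v])\le\eta\,u(Y)\}.$$

Consider the polynomially many sets

$$Y=\big(N(v)\cap N(w)\big)\setminus\big(N[v_1]\cup\dots\cup N[v_j]\big),\qquad0\le j\le s-1,$$

where $v=w$ is allowed. For each of them with $u(Y)>2(t-1)$, the test checks that

$$u(core(Y))<u(Y)/2.\tag{5}$$

Suppose that (5) fails, and let $K=core(Y)$. Then $u(K)>t-1$. If $K$ contained an independent set $I$ of size $s$, we would have $\Gamma(I)=\bigcap_{v\in I}N[v]$, because $s\ge2$. This would give $u(\Gamma(I))\ge(1-s\eta)u(Y)>t-1$, contrary to (4). So $\alpha(K)\le s-1\le t-1$, and the test returns $K$.

If (4) and (5) hold throughout, the test accepts. We must then prove (2).

*Heavy common neighborhoods contain many independent tuples.* Let $i(Y)$ be the sum of $u_{v_1}\cdots u_{v_s}$ over the ordered $s$-tuples of distinct, pairwise nonadjacent vertices of $Y$. Put

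$$\theta=2(t-1)\eta^{1-s},\qquad\kappa=2^{-s}\eta^{s(s-1)/2}.$$

We claim that if $Y_0=N(v)\cap N(w)$ has $u(Y_0)>\theta$, then

$$i(Y_0)\ge\kappa\,u(Y_0)^s.\tag{6}$$

For $j=0,\dots,s-1$, choose $v_{j+1}\in Y_j\setminus core(Y_j)$ and put $Y_{j+1}=Y_j\setminus N[v_{j+1}]$. Whatever the earlier choices, $u(Y_j)\ge\eta^ju(Y_0)>2(t-1)$. By (5), the possible choices of $v_{j+1}$ have total weight at least $\eta^ju(Y_0)/2$. Every resulting tuple is counted in $i(Y_0)$, and multiplying over $j$ gives (6).

*The spectral bound.* We combine the double counting of [12] with a bound on walks of length two, in the spirit of [15, 16]. Fix $v$, and put $d_v=u(N(v))$ and $c_w=u(N(v)\cap N(w))$. In the sum $\sum_wu_w\,i(N(v)\cap N(w))$, the weight of an independent tuple $I$ of $N(v)$ is multiplied by $u(\Gamma(I))$. So (4) and (6) give

$$\kappa\sum_{w:\,c_w>\theta}u_wc_w^s\le(t-1)\,d_v^s.$$

By Hölder's inequality and $u(R)\le n$,

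$$\sum_wu_wc_w\le\sigma d_v+\theta n,\qquad\text{where }\ \sigma=\Big(\frac{t-1}{\kappa}\Big)^{1/s}n^{1-1/s}.\tag{7}$$

Let $M$ be the matrix with $M_{vw}=u_w$ when $vw$ is an edge, and $M_{vw}=0$ otherwise. Then $(M\mathbf 1)_v=d_v$ and $(M^2\mathbf 1)_v=\sum_wu_wc_w$. Since (7) holds for every $v$,

$$M^2\mathbf 1\le\sigma M\mathbf 1+\theta n\mathbf 1.$$

Multiply by a nonnegative left eigenvector for the spectral radius $\lambda$ of $M$. We get $\lambda^2\le\sigma\lambda+\theta n$, hence $\lambda\le\sigma+\sqrt{\theta n}=O(n^{1-1/s})$.

Finally, $M$ is similar to the symmetric matrix with entries $\sqrt{u_vu_w}$ on the edges. Evaluating the quadratic form of that matrix at $(x_v/\sqrt{u_v})_v$ gives (2) with $\Lambda=\lambda/2$. □

With $R=V$, Propositions 9 and 10 handle $H=K_{s,t}$. For a disconnected $H$, we look for a $K_{s,t}$-free set $R$ containing most of $X^*$.

**Proposition 11** *Let $H$ consist of $K_{s,t}$, with $1\le s\le t$, and $j\ge0$ isolated vertices. With $H$-free conflict graphs, 0-1 QSC is $O(n^{1-1/s}\log^2n)$-approximable.*

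Assume $j\ge1$. We try $R=\emptyset$, and $R=V\setminus\bigcup_{v\in J}N[v]$ for every independent set $J$ of size $j$. Each of these sets induces a $K_{s,t}$-free graph. By Propositions 9 and 10, it suffices to show that one of them has $k|X^*\setminus R|\le8jT$.

Call $v\in X^*$ *low* if $1+\deg^*v\le4T/k$. By (3), at least $k/2$ vertices are low. If they contain an independent set $J$ of size $j$, the corresponding $R$ has $|X^*\setminus R|\le4jT/k$. Otherwise a maximal independent set of low vertices has size less than $j$ and dominates all low vertices. Then $k/2\le4jT/k$, and $R=\emptyset$ works. □

**Proposition 12** *Let $H$ consist of $r$ disjoint copies of $K_{s,t}$, with $2\le s\le t$, and let $\varepsilon>0$. With $H$-free conflict graphs, ratio $O(n^{1-1/s+\varepsilon})$ is achievable in quasi-polynomial time.*

We adapt a branching rule for independent sets [4, Lemma 8]. A *copy* is a vertex set inducing $K_{s,t}$. Start with $R=V$.

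Suppose that $R$ contains a copy. Take a maximal family of copies in $R$ which are disjoint and have no edges between them. It has fewer than $r$ members, and every copy in $R$ meets $N[v]$ for some vertex $v$ of a member. So for some $v\in R$, the set $N[v]$ meets at least a fraction $1/(r(s+t))$ of the copies in $R$. We branch on such a $v$, deleting from $R$ either $v$ or $N[v]$.

A branch has at most $m$ steps. There are at most $m^{s+t}$ copies initially, so at most $h=O(\log m)$ of these steps delete a neighborhood. Hence there are $m^{O(\log m)}$ leaves. Each gives a $K_{s,t}$-free set $R$, to which we apply Propositions 9 and 10.

Follow the branch which deletes $N[v]$ exactly when $v\in X^*$ and $\deg^*v\le\sqrt T$. Each such step removes at most $2\sqrt T$ vertices of $X^*$. The other steps remove from $X^*$ only vertices with $\deg^*v>\sqrt T$, and by (3) there are at most $2\sqrt T$ of them. At the leaf, $|X^*\setminus R|\le2(h+1)\sqrt T$. Since $k\le\sqrt{nT}$,

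$$k\,|X^*\setminus R|=O(T\sqrt n\log m).$$

The ratio is therefore $O(n^{1-1/s}\log^2n\log m)$, which suffices when $\log m\le n^{\varepsilon/2}$. Otherwise we examine all families of at most $n$ sets, in time $m^{O(n)}=2^{(\log m)^{O(1)}}$. □

This completes the proof of Proposition 6. In case 1, $H$ is an induced subgraph of some $K_{1,t}$ plus isolated vertices, and Proposition 11 applies with $s=1$. In case 2, $H$ is an induced subgraph of $r$ disjoint copies of $K_{s,t}$ for some $r$ and $t$, and Proposition 12 applies. If only one component of $H$ has edges, Proposition 11 applies as well.

## 5 Discussion

The classification identifies the only obstruction to improving the exponent of [7] on a hereditary class, that is, a class closed under induced subgraphs.

**Corollary 13** *Let the conflict graphs range over a hereditary class $\mathcal G$. If $\mathcal G$ contains every biclique union, ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Otherwise, ratio $O(n^{1-\gamma})$ is achievable for some $\gamma>0$ in quasi-polynomial time, and in polynomial time if $\mathcal G$ is closed under disjoint unions.*

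The first part is Corollary 4. In the second case, $\mathcal G$ omits a disjoint union of copies of some $K_{s,s}$ with $s\ge2$, and Proposition 12 applies. If $\mathcal G$ is closed under disjoint unions, it omits $K_{s,s}$ itself, and Proposition 11 applies. □

Chordal, split and interval graphs are $K_{2,2}$-free. For each of these classes we thus have ratio $O(\sqrt n\log^2n)$, and ratio $n^{1/2-\varepsilon}$ is NP-hard.

The motivating application of [7] concerns overlapping boxes. In the variant where every overlapping pair costs one unit, all three regimes appear.

**Proposition 14** *Fix $p\ge1$, and let $G$ be the intersection graph of given closed axis-parallel boxes in $\mathbb R^p$. Unless $P=NP$, the best ratio for 0-1 QSC is $\Theta(\log^2n)$ for congruent cubes, $n^{1/2\pm o(1)}$ for cubes of arbitrary sizes, and $n^{1-o(1)}$ for arbitrary boxes when $p\ge2$.*

A cube which meets a cube no larger than itself contains one of its corners. So congruent cubes give $K_{1,2^p+1}$-free graphs, which include all complete graphs. The bounds follow as in case 1 of Proposition 6.

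For arbitrary cubes we use constraints of inductive independence type, as in [1]. Order the cubes by increasing size, and let $N^+(v)$ be the set of later neighbors of $v$. Then $\alpha(N^+(v))\le2^p$, and our test checks that $u(N^+(v))\le2^p$ for all $v$. If it accepts, put $P=\sum_vx_v^2/u_v$. Two applications of Cauchy–Schwarz give

$$\sum_{vw\in E}x_vx_w=\sum_vx_v\,x(N^+(v))\le\sqrt{nP}\,\sqrt{2^pP}.$$

Proposition 9 then gives ratio $O(\sqrt n\log^2n)$. Conversely, the interval graphs of Proposition 7 are realized by placing $a^2$ small disjoint cubes inside $a$ copies of a large cube, separately for each variable.

Finally, crossing thin boxes realize every biclique union when $p\ge2$, so Corollary 4 and the $O(n)$ ratio of [7] apply. □

Two points remain open. First, for $s\ge4$ we have not matched the exponent $1-1/s$ for every $H$. If $H$ contains $K_{s,t}$, Proposition 5 gives the lower bound $n^{-1-\varepsilon}\mathrm{ex}(n,K_{s,t})$ unless $NP\subseteq P/poly$. Under that assumption, a polynomial algorithm with a smaller exponent would therefore disprove the conjecture that the bound of [12] has the right order. Second, we do not know whether Proposition 12 holds in polynomial time. If it does, Corollary 13 becomes a polynomial-time dichotomy for all hereditary classes.

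## References

[1] Akcoglu K., Aspnes J., DasGupta B. and Kao M.-Y.: Opportunity cost algorithms for combinatorial auctions. In Computational Methods in Decision-Making, Economics and Finance, Kluwer (2002).

[2] Alon N., Rónyai L. and Szabó T.: Norm-graphs: variations and applications. J. Combin. Theory Ser. B **76** (1999):280–290.

[3] Alon N. and Spencer J.: The Probabilistic Method. Wiley, 4th edition (2016).

[4] Bonnet É., Duron J., Geniet C., Thomassé S. and Wesolek A.: Maximum Independent Set when excluding an induced minor: $K_1+tK_2$ and $tC_3\uplus C_4$. arXiv:2302.08182 (2023).

[5] Bonnet É., Thomassé S., Tran X. T. and Watrigant R.: An algorithmic weakening of the Erdős–Hajnal conjecture. arXiv:2004.12166 (2020).

[6] Dvořák P., Feldmann A. E., Rai A. and Rzążewski P.: Parameterized inapproximability of independent set in $H$-free graphs. Algorithmica **85** (2023).

[7] Escoffier B. and Hammer P. L.: Approximation of the Quadratic Set Covering problem. DIMACS Technical Report 2005-09 (2005).

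[8] Füredi Z. and Simonovits M.: The history of degenerate (bipartite) extremal graph problems. Erdős Centennial, Bolyai Soc. Math. Stud. **25** (2013):169–264.

[9] Grötschel M., Lovász L. and Schrijver A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988).

[10] Hoory S., Linial N. and Wigderson A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43** (2006):439–561.

[11] Johnson D. S.: Approximation algorithms for combinatorial problems. J. Comput. System Sci. **9** (1974):256–278.

[12] Kővári T., Sós V. T. and Turán P.: On a problem of K. Zarankiewicz. Colloq. Math. **3** (1954):50–57.

[13] Loh P.-S., Tait M., Timmons C. and Zhou R. M.: Induced Turán numbers. Combin. Probab. Comput. **27** (2018):274–288.

[14] Montemanni R. and Smith D. H.: On solving the set covering problem with conflicts on sets. arXiv:2504.14506 (2025).

[15] Nikiforov V.: A contribution to the Zarankiewicz problem. Linear Algebra Appl. **432** (2010):1405–1411.

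[16] Nikiforov V., Tait M. and Timmons C.: Degenerate Turán problems for hereditary properties. arXiv:1701.07693 (2017).

[17] Raz R. and Safra S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. Proceedings of STOC'97 (1997):475–484.
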